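\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\logit}{\operatorname{logit}}

\title{Critical Points of the Ferromagnetic Bethe Free Energy Are Governed by the Homotopy Types of Intervals of Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed points of Belief Propagation are the critical points of the Bethe free energy. They are preserved by deformation retractions of the factor graph, but the topology of that graph never forces more than one of them. For binary ferromagnetic models with arbitrary external fields, we show that the topology of the poset of \emph{local minima} does force critical points, and we determine exactly how many. The minima form a lattice, and every other critical point has a nearest minimum $x$ below it and a nearest minimum $y$ above it. A finite lattice, with prescribed numbers of critical points of each Morse index for each pair $x<y$, comes from a nondegenerate ferromagnet if and only if every open interval $(x,y)$ can be made contractible by attaching one cell of dimension $k-1$ per critical point of index $k$. In particular every finite lattice occurs, and the fundamental group of an interval forces critical points that homology does not detect.
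\end{abstract}

\section{Introduction}

A graphical model describes a joint distribution as a product of local factors. Its marginals are usually approximated by Belief Propagation, whose fixed points are the critical points of the Bethe free energy \cite{YFW}. On a graph with several cycles this function can have many local minima, separated by saddles of various Morse indices. Little is known about how these points can be arranged.

Sergeant-Perthuis and Boitel \cite{SPB} approach the problem through the homotopy theory of finite posets. They regard the factor graph as a poset and show that retracting it onto its core preserves the critical points. This poset cannot give lower bounds, because weak interactions produce a single critical point on every graph. In a ferromagnetic model, however, a second finite poset is present: the minima themselves, ordered by their marginals. We ask which posets arise in this way, and what their topology says about the other critical points.

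The general constraint known on Morse indices is the theorem of Watanabe and Fukumizu \cite{WF}: the signs $(-1)^{\mathrm{index}}$ add up to $1$. Watanabe counts the complex fixed points of binary pairwise models in \cite{W1}. In Section 4.1 of \cite{W2} he shows that the critical points of a ferromagnet form a chain, and have index at most one, if the graph has no two disjoint connected subgraphs of cycle rank at least two. For order preserving systems, it is classical that fixed points form a lattice \cite{Tarski} and that two ordered stable points enclose a third fixed point \cite{Amann,DH}. B\v{e}lohl\'avek \cite{Bel} realizes lattices as the stable states of discrete threshold networks, where there is no Morse index.

In this article we characterize the posets of minima, together with the numbers of critical points of each index attached to each pair of minima, that occur for nondegenerate ferromagnets (Theorem~\ref{main}). The condition is stated in terms of the homotopy types of open intervals, and it cannot be reduced to Euler characteristics or to homology. Section~\ref{sec:nec} proves that it is necessary and Section~\ref{sec:suf} that it is sufficient. We borrow two ideas from population dynamics: the boundary of a basin is an unordered hypersurface \cite{Hirsch}, and an unordered simplex can carry arbitrary dynamics \cite{Smale76}.

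\section{The Bethe Free Energy of a Ferromagnet and its Gradient Flow}

\subsection{Ferromagnets and Bethe Free Energy}

\begin{defn}[Ferromagnet]
A ferromagnet consists of a finite connected simple graph $(I,A)$, a factor $f_i:\{0,1\}\to\R_{>0}$ for each $i\in I$, and a factor $f_a:\{0,1\}^2\to\R_{>0}$ for each $a\in A$ such that $f_a(0,0)f_a(1,1)>f_a(0,1)f_a(1,0)$.
\end{defn}

The factors $f_i$, which are the external fields, are arbitrary. Let $Q=(Q_i,Q_a)$ range over the collections of strictly positive distributions that are compatible by marginalization, and let $S$ denote entropy. The Bethe free energy is
\begin{equation}
BT(Q)=\sum_{a\in A}\Big(\E_{Q_a}[-\ln f_a]-S(Q_a)+\sum_{i\in a}S(Q_i)\Big)+\sum_{i\in I}\Big(\E_{Q_i}[-\ln f_i]-S(Q_i)\Big).
\end{equation}
The ferromagnet is \emph{nondegenerate} if the Hessian of $BT$ is invertible at every critical point. The \emph{index} of a critical point is the number of negative eigenvalues of the Hessian, and a \emph{minimum} is a critical point of index $0$. We put $m_i=Q_i(1)$ and write $S(m_i)$ for $S(Q_i)$.

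For $\psi:\{0,1\}^k\to\R_{>0}$ and $m\in(0,1)^k$, define
\begin{equation}
\Psi_\psi(m)=\min_{\nu:\ \E_\nu[\sigma]=m}\big(\E_\nu[-\ln\psi]-S(\nu)\big)+\sum_jS(m_j).
\end{equation}
The minimizer has the form $\nu(\sigma)\propto\psi(\sigma)e^{\theta\cdot\sigma}$. The minimum value is the Legendre transform of a log-partition function, so its gradient is $\theta$ and its Hessian is the inverse covariance matrix of $\nu$ (Chapter 3 of \cite{WJ}). If $\E_\theta$ refers to the product distribution proportional to $e^{\theta\cdot\sigma}$, then
\begin{equation}\label{cavity}
\partial_j\Psi_\psi(m)=\theta_j-\logit m_j=-\ln\frac{\E_\theta[\psi\mid\sigma_j=1]}{\E_\theta[\psi\mid\sigma_j=0]} .
\end{equation}

Suppose that a function has, in one group of variables, a unique critical point for each value of the others, with positive definite Hessian. Minimizing over that group preserves the critical points, their nondegeneracy and their indices, by the Schur complement formula. As in \cite{WT}, we may therefore replace $BT$ by
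\begin{equation}
F(m)=\sum_{a=\{i,j\}\in A}\Psi_{f_a}(m_i,m_j)+\sum_{i\in I}\big(\E_{Q_i}[-\ln f_i]-S(m_i)\big),\qquad m\in(0,1)^I .
\end{equation}
Changing the fields adds an arbitrary affine function to $F$. By Sard's theorem, the ferromagnet is nondegenerate for almost all fields.

\subsection{The gradient flow}

We order vectors coordinatewise. We write $m<m'$ if $m\le m'$ and $m\neq m'$, and $m\ll m'$ if all the inequalities are strict. Let $\varphi_t$ be the flow of $-\nabla F$ for a nondegenerate ferromagnet.

By Equation~\eqref{cavity}, $\partial_iF-\logit m_i$ is bounded. Hence for small $\rho$ the cube $[\rho,1-\rho]^I$ is forward invariant and contains all the critical points. These are finite in number, and the orbit of each $m$ converges to one of them, denoted $\omega(m)$.

The covariance on a ferromagnetic edge is positive. So for $i\ne j$ the derivative $\partial_i\partial_jF$ is negative on edges and zero elsewhere, as is well known \cite{Weller}. The linearized equation thus has an irreducible matrix with nonnegative off-diagonal entries, and all entries of $D\varphi_t$ are positive for $t>0$ (Chapter 4 of \cite{Smith}). Therefore
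\begin{equation}\label{mono}
m<m',\ t>0\quad\Longrightarrow\quad\varphi_t(m)\ll\varphi_t(m').
\end{equation}
In particular $\omega$ is order preserving, and $p<p'$ implies $p\ll p'$ for critical points.

\begin{lem}\label{absorb}
Let $Y'\subseteq Y$ be forward invariant sets, with $Y'$ open in $Y$. If every orbit of $Y$ enters $Y'$, the inclusion is a weak homotopy equivalence.
\end{lem}

\begin{proof}
The flow carries any compact subset of $Y$ into $Y'$ in finite time, and keeps the points of $Y'$ in $Y'$. So every map of a disc to $Y$ with boundary in $Y'$ can be compressed into $Y'$.
\end{proof}

\section{Background on the weak homotopy type of posets}

A finite poset $\B$ defines a space $X_\B$, whose open sets are the lower sets, and a simplicial complex $|\B|$, whose simplices are the chains. For $x<y$ we write $(x,y)=\{z:x<z<y\}$.

\begin{prop}[Theorems 2 and 6 of \cite{McCord}]\label{mccord}
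There is a weak homotopy equivalence $|\B|\to X_\B$. A map $Y\to X_\B$ is a weak homotopy equivalence if, for every $z\in\B$, the preimage of $\{z':z'\le z\}$ is open and weakly contractible.
\end{prop}

\begin{defn}[Filling]
A sequence $(N_k)_{k\ge1}$ of nonnegative integers \emph{fills} $\B$ if there is a finite CW pair $(K,L)$ such that $L$ is homotopy equivalent to $|\B|$, $K$ is contractible, and $K$ has exactly $N_k$ cells of dimension $k-1$ outside $L$.
\end{defn}

The empty space is not contractible, so a sequence that fills the empty poset has $N_1\ge1$. Every finite poset can be filled, by taking a cone. The sequences that fill $\B$ depend only on the homotopy type of $|\B|$, and hence only on the core of $\B$.

\section{Minima and Critical Points of a Given Ferromagnet}\label{sec:nec}

In this section we fix a nondegenerate ferromagnet and denote its poset of minima by $\Lambda$.

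\subsection{The lattice of minima}

\begin{prop}\label{lattice}
Let $p$ be a critical point of positive index. There is a greatest critical point $p^-<p$ and a least critical point $p^+>p$, and both are minima. Moreover $\Lambda$ is a lattice.
\end{prop}

\begin{proof}
By the Perron--Frobenius theorem, the least eigenvalue of the Hessian at $p$ has an eigenvector $v\gg0$. This eigenvalue is negative. For small $\varepsilon>0$ we thus have $-\nabla F(p+\varepsilon v)\gg0$, and the orbit of $p+\varepsilon v$ increases. Every critical point $p'>p$ lies above $p+\varepsilon v$ when $\varepsilon$ is small. So $p^+=\omega(p+\varepsilon v)$ is the least of them. In the same way $p^-=\omega(p-\varepsilon v)$.

Suppose that $p^+$ has positive index. Then $p\le(p^+)^-<p^+$, so $(p^+)^-=p$, and there are points arbitrarily close to $p^+$ whose orbits converge to $p$. But such points lie above $p+\varepsilon v$, which is a contradiction. The argument for $p^-$ is symmetric.

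For $x,y\in\Lambda$, the point $p=\omega(\max(x,y))$ is the least critical point above both. It is a minimum, since otherwise $p^-$ would be a smaller one. Meets are obtained symmetrically.
\end{proof}

\begin{defn}
For $x<y$ in $\Lambda$ and $k\ge1$, let $N_k(x,y)$ be the number of critical points $p$ of index $k$ with $p^-=x$ and $p^+=y$.
\end{defn}

\subsection{On the boundary of a basin of attraction}

\begin{prop}\label{necessity}
For all $x<y$ in $\Lambda$, the sequence $(N_k(x,y))_{k\ge1}$ fills $(x,y)$.
\end{prop}

\begin{proof}
Let $U=\{m\ge x:\omega(m)=x\}$. It is an open lower subset of $\{m\ge x\}$. The set $\Sigma=\overline U\setminus U$ is closed in $(0,1)^I$ and forward invariant. No two points of $\Sigma$ are comparable. Indeed, if $m<m'$ are in $\Sigma$, then $\varphi_1(m)\ll\varphi_1(m')\in\overline U$, so $\varphi_1(m)$ lies below a point of $U$ and belongs to $U$.

The critical points in $\Sigma$ are exactly those of positive index with $p^-=x$. If $p^-=x$, then $p-\varepsilon v\in U$, so $p\in\Sigma$. Conversely, let $p\in\Sigma$ be critical. There is no minimum $z$ with $x<z\le p$, for then every $m$ near $p$ would have $\omega(m)\ge z$. Hence $p$ has positive index and $p^-=x$.

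\medskip\noindent\underline{First part: the interval.}
For a minimum $z>x$, put
\[
O_z=\{m\in\Sigma:\omega(m)\le z\},\qquad C_z=\{m:x\ll m\ll z\}\setminus U .
\]
The set $C_z$ contains all the points $m\ll z$ close to $z$. Each compact subset of $C_z$ lies below one of these points, and contracts to it along straight segments in $C_z$. So $C_z$ is weakly contractible.

For $m\in C_z$, the segment from $x$ to $m$ meets $\Sigma$ exactly once. The intersection point depends continuously on $m$, because $\Sigma$ is closed. Thus $\Sigma\cap C_z$ is a retract of $C_z$, and is weakly contractible. It is open in $\Sigma$ and forward invariant, and $O_z$ is the set of points of $\Sigma$ whose orbits enter it. By Lemma~\ref{absorb}, the open subset $O_z$ of $\Sigma$ is weakly contractible.

Let $O^0=\bigcup_{x<z<y}O_z$. Under the map $O^0\to(x,y)$ given by $m\mapsto\omega(m)^+$, the preimage of $\{z':z'\le z\}$ is $O_z$. By Proposition~\ref{mccord}, $O^0$ is weakly equivalent to $|(x,y)|$.

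\medskip\noindent\underline{Second part: the cells.}
List the critical points with $p^-=x$ and $p^+=y$ as $p_1,\dots,p_n$, in nondecreasing order of $F$. Put
\[
O^j=O^0\cup\big\{m\in\Sigma:\omega(m)\in\{p_1,\dots,p_j\}\big\},\qquad\text{so that }O^n=O_y .
\]
An orbit that starts close enough to $p_j$ either lies in the local stable manifold of $p_j$, or leaves a fixed ball around $p_j$ and has a limit where $F<F(p_j)$. Since $O_y$ is open, $O^j$ is a neighborhood of $p_1,\dots,p_j$ in $\Sigma$. Membership in $O^j$ depends only on $\omega(m)$, so $O^j$ is open in $\Sigma$.

Let $p=p_j$ have index $k$, and let $v\gg0$ be as in Proposition~\ref{lattice}. Points near $p-\varepsilon v$ lie in $U$, and points near $p+\varepsilon v$ do not. So every line parallel to $v$ that passes close to $p$ meets $\Sigma$ exactly once. Projection to $v^\perp$ is therefore a homeomorphism from a neighborhood of $p$ in $\Sigma$ onto an open set.

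The tangent space at $p$ of the local stable manifold lies in $v^\perp$, and so contains no nonzero vector $\geq0$. We claim that this manifold lies in $\Sigma$. Let $m$ belong to it. For small $\varepsilon>0$, the limit $\omega(m-\varepsilon v)$ lies between $x$ and $p$, and hence is $x$ or $p$. If it were $p$, the vectors $\varphi_t(m)-\varphi_t(m-\varepsilon v)$ would be positive chords of the local stable manifold with both ends tending to $p$. This is impossible. So $m-\varepsilon v\in U$, and $m\in\Sigma$.

In the chart above, the local stable manifold is a smooth submanifold of codimension $k-1$. Choose in it a small forward invariant open disc $W^s$ around $p$, and let $W\subseteq O^j$ be a thin open tubular neighborhood of $W^s$. Then $W$ is contractible and
\[
W\cap O^{j-1}=W\setminus W^s\simeq S^{k-2}.
\]
The open set $O^{j-1}\cup W$ is forward invariant, and every orbit of $O^j$ enters it. A union of two open sets is weakly equivalent to their homotopy pushout. So by Lemma~\ref{absorb}, $O^j$ is obtained from $O^{j-1}$, up to weak equivalence, by attaching one cell of dimension $k-1$.

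Starting from $|(x,y)|$ and making each attaching map cellular, we get a finite CW complex with the required cells that is weakly equivalent to $O_y$. It is contractible by Whitehead's theorem.
\end{proof}

\section{Ferromagnets with Prescribed Minima and Critical Points}\label{sec:suf}

We now fix a finite lattice $\Lambda$ with at least two elements and, for all $x<y$, a sequence $(N_k(x,y))_k$ that fills $(x,y)$. We realize these numbers successively on simplices, on orthants, on a cube and on a graph.

Let $k_0$ bound the dimensions of the attached cells, and let $R=2k_0+|\Lambda|+7$. Put $V=(\Lambda\setminus\{\hat0\})\times\{1,\dots,R\}$, where $\hat0$ is the least element, and identify $z\in\Lambda$ with the set $\{(e,j)\in V:e\le z\}$. The order becomes inclusion, meets become intersections, and $|y\setminus x|\ge R$ for $x<y$. For $Z\subseteq V$, let $\overline Z$ be the least element of $\Lambda$ that contains $Z$.

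A point $w$ of a convex polyhedron is \emph{stationary} for a function $h$ if $d_wh(w'-w)\ge0$ for every $w'$ in the polyhedron. On an orthant or a cube, it is \emph{regular} if the derivatives in the coordinates that sit at a bound are nonzero, and the Hessian in the other coordinates is invertible. Its index is the index of that Hessian. We use two standard facts. Under $C^1$ convergence, limits of stationary points are stationary. Under a $C^2$-small perturbation, a regular stationary point persists, is locally unique, and keeps its face and its index.

\subsection{On a simplex}

Fix $x\in\Lambda$ with $x\neq V$. For $y>x$, let $\ell_y(w)=\sum_{i\in y\setminus x}w_i$, and let $\Delta_y\subseteq\R^{V\setminus x}$ be the simplex of probability vectors supported on $y\setminus x$. On $\Delta_y$ put
\[
q_y=\prod_{x<z<y}(1-\ell_z),\qquad X_y=\{q_y=0\}=\bigcup_{x<z<y}\Delta_z .
\]
When $\ell_z(w)>0$, let $w^z\in\Delta_z$ be the normalized restriction of $w$ to $z\setminus x$. The vector field $\zeta_z(w)=w-w^z$ is tangent to the smallest face containing $w$. So the derivative $\zeta_zh$ vanishes at the stationary points of any function $h$.

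Let $w^*\in X_y$, let $z=\overline{x\cup\operatorname{supp}w^*}$, and let $r$ be smooth and positive on $\Delta_y$. Then
\begin{equation}\label{radial}
\zeta_z(q_yr)\ge\tfrac12q_yr\quad\text{near }w^*,
\end{equation}
on a neighborhood that is uniform under $C^1$-small changes of $r$. Indeed, each factor with $z\le z'<y$ satisfies $\zeta_z(1-\ell_{z'})=1-\ell_{z'}$, and there is at least one such factor. The other factors do not vanish at $w^*$, while $\zeta_z$ does.

\begin{prop}\label{simplex}
For each $y>x$ there is a polynomial $r_y$, positive on $\Delta_y$, with the following property. The stationary points of $h_y=q_yr_y$ outside $X_y$ are nondegenerate critical points in the interior of $\Delta_y$, and exactly $N_k(x,y)$ of them have index $k-1$.
\end{prop}

This is the only step that uses the filling hypothesis. It is proved in Appendix~\ref{app:simplex}.

\subsection{On an orthant}

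Write $\ell=\ell_V$ for the sum of all the coordinates of $\R^{V\setminus x}$.

\begin{prop}\label{orthant}
For every large $D$ there is a homogeneous polynomial $G^x$ of degree $D$ on $\R^{V\setminus x}$, with nonnegative coefficients, such that:
\begin{enumerate}
\item all the monomials $u_i^2u_j^{D-2}$ occur in $G^x$, including those with $i=j$;
\item for each $z>x$, no monomial of $G^x$ has degree exactly one in the variables outside $z$;
\item the stationary points of $\ell-G^x$ on $\R_{\ge0}^{V\setminus x}$ are regular, and they consist of the origin and, for each $y>x$ and $k\geq1$, of $N_k(x,y)$ points of index $k$ with support $y\setminus x$.
\end{enumerate}
\end{prop}

\begin{proof}
Write the $h_y$ as homogeneous polynomials of a common degree $e$ in the variables of $y\setminus x$. Choose $\gamma>0$ so that the coefficients of $\ell_y^e-\gamma h_y$ lie between half and twice those of $\ell_y^e$. Put
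\[
G_y=\ell_y^{D-e}(\ell_y^e-\gamma h_y),\qquad G'=\sum_{y>x}D^{-|y|}G_y .
\]
Then $G_y(w)=\ell_y(w)^D(1-\gamma h_y(w^y))$. Let $G''$ be the sum of the terms of $G'$ forbidden by (2), and let $G^x=G=G'-G''$. Statements (1) and (2) hold.

A forbidden monomial of $G_y$ has degree one outside some $y'$ with $x<y'<y$, namely $y'=y\cap z$. Since $D\cdot D^{-|y|}\le D^{-|y'|}$, we have, coefficient by coefficient,
\begin{equation}\label{removed}
G''\le C\sum_{y>x}D^{-|y|}(\ell-\ell_y)\ell_y^{D-1},
\end{equation}
with $C$ independent of $D$.

We first find the stationary points of $-G$ on $\Delta_V$. Consider a sequence of them, with $D\to\infty$ and $w=w_D\to w^*$. Let $z=\overline{x\cup\operatorname{supp}w^*}$ and $s=1-\ell_z(w)$, so that $s\to0$. If $y\not\ge z$ then $\ell_y(w^*)<1$. The terms of $G'$ and of \eqref{removed} indexed by such $y$ are therefore $O(\kappa^D)$ in $C^2$ near $w^*$, where $\kappa$ denotes a constant less than $1$.

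\medskip\noindent\underline{First part: $w$ lies in $\Delta_z$ for large $D$.}
Let $y\ge z$. Then $\zeta_z\ell_y=\ell_y-1$. The derivative of $w\mapsto h_y(w^y)$ along $\zeta_z$ is $(\zeta_zh_y)(w^y)/\ell_y$. It vanishes if $y=z$, and is nonnegative by \eqref{radial} if $y>z$. Hence
\[
\zeta_zG_y\le-\tfrac D2(1-\ell_y)\ell_y^{D-1}.
\]
Put
\[
\Theta=\sum_{y\ge z}D^{-|y|}(1-\ell_y)\ell_y^{D-1}\ \ge\ D^{-|z|}s(1-s)^{D-1}.
\]
As $\|\zeta_z(w)\|_1=2s$, we get $\zeta_zG'\le-D\Theta/2+s\,O(\kappa^D)$.

The $i$th coordinate of $\zeta_z(w)$ is at least $-2sw_i$. Euler's identity gives $\zeta_zG''\ge-2DsG''$, and \eqref{removed} gives $G''\le C\Theta+O(\kappa^D)$. Therefore
\[
0=\zeta_zG\le-D\Theta\big(\tfrac12-2Cs\big)+s\,O(\kappa^D).
\]
Since $s\to0$, the right-hand side is negative for large $D$ unless $s=0$.

\medskip\noindent\underline{Second part: stationary points in $\Delta_z$.}
On $\Delta_z$ we have $G_y=1$ for $y>z$, and the terms of \eqref{removed} with $y\ge z$ vanish. So, up to an additive constant, $-D^{|z|}G$ converges to $\gamma h_z$ in $C^2$ on compact subsets of $\Delta_z\setminus X_z$. It follows that $w^*$ is one of the critical points of Proposition~\ref{simplex}.

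Conversely, near each of these points, the restriction of $-G$ to $\Delta_z$ has exactly one critical point for large $D$, which is nondegenerate and has the same index. There $\partial_iG=DG>0$ for $i\in z\setminus x$, and $\partial_iG=0$ for $i\notin z$ by (2). So this point is stationary on $\Delta_V$.

Finally, write $u=tw$ with $t>0$ and $w\in\Delta_V$. Then $(\ell-G)(u)=t-t^DG(w)$, and $G(w)>0$ by (1). The point $u$ is stationary exactly when $w$ is stationary for $-G$ and $Dt^{D-1}G(w)=1$. The Hessian on the face is block diagonal in $(t,w)$ and negative in $t$, which raises the index by one. The derivatives in the vanishing coordinates equal $1$, at these points and at the origin. This proves (3).
\end{proof}

\subsection{On a cube}

\begin{prop}\label{cube}
There is a polynomial $\Gamma$ with nonnegative coefficients such that all the stationary points of $F_0(m)=\sum_im_i-\Gamma(m)$ on $[0,1]^V$ are regular, and are the following:
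\begin{enumerate}
\item the indicator vectors $1_x$ for $x\in\Lambda$, which have index $0$;
\item for each $x<y$ and $k\geq 1$, exactly $N_k(x,y)$ points of index $k$ with $\{i:m_i=1\}=x$ and $\{i:m_i>0\}=y$.
\end{enumerate}
\end{prop}

\begin{proof}
Take the same $D$ for all $x$ in Proposition~\ref{orthant}. Write $m_Z=\prod_{i\in Z}m_i$, and put
\[
\Gamma=\sum_{i\in V}m_i^2+2\sum_{Z\subseteq V}\ \sum_{i\in\overline Z\setminus Z}m_i\,m_Z^M+\sum_{x\in\Lambda\setminus\{V\}}\varepsilon_x^{1-D}m_x^M\,G^x\big((m_i)_{i\notin x}\big).
\]
At a stationary point, $\partial_i\Gamma\le1$ whenever $m_i<1$. Because of the first sum, each coordinate equals $1$ or is at most $1/2$. Because of the second, the set $x=\{i:m_i=1\}$ belongs to $\Lambda$. Because of the third and of Proposition~\ref{orthant}(1), we have $m_i<C\varepsilon_x$ for $i\notin x$, with $C$ depending only on $G^x$. The stationary points of $\ell-G^x$ satisfy the corresponding bound $u_i<C$.

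Consider the face where $m_i=1$ for all $i\in x$. On it $\partial_iF_0\le-1$ for $i\in x$, which settles the case $x=V$. For $x\ne V$, substitute $m_i=\varepsilon_xu_i$ for $i\notin x$, with $u\in[0,C]^{V\setminus x}$ and $C\varepsilon_x<1/2$. Then
\[
F_0=\text{constant}+\varepsilon_x\big(\ell(u)-G^x(u)-E_1(u)-E_2(u)\big).
\]
Here $E_1$ comes from the squares and from the polynomials $G^{x'}$ with $x'<x$. By Proposition~\ref{orthant}(2), these have no term that is linear in the variables outside $x$. So $\|E_1\|_{C^2}=O(\varepsilon_x)$, with a constant that depends on the $\varepsilon_{x'}$ for $x'<x$, but not on $M$. Every term of $E_2$ contains a factor $m_i^M$ with $i\notin x$, so $E_2\to0$ in $C^2$ as $M\to\infty$.

Choose the $\varepsilon_x$ small, one after another along a linear extension of $\Lambda$, and then choose $M$ large. The result follows from Proposition~\ref{orthant}(3) and the stability of regular stationary points.
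\end{proof}

\subsection{On a graph}

\begin{prop}\label{sufficiency}
There is a nondegenerate ferromagnet whose poset of minima is isomorphic to $\Lambda$ and whose numbers of critical points are the given $N_k(x,y)$.
\end{prop}

\begin{proof}
\underline{First part: adding entropy.}
Let $F_T=F_0/T-\sum_iS(m_i)$ on $(0,1)^V$. Its critical points satisfy $\partial_iF_0+T\logit m_i=0$. As $T\to0$, they accumulate only at stationary points of $F_0$.

Near a stationary point $p$, rewrite the equations with $p_i\in\{0,1\}$ as $m_i=(1+e^{\partial_iF_0/T})^{-1}$. By regularity, the right-hand side tends to $p_i$ in $C^1$. The system thus converges in $C^1$ to one with a nondegenerate zero at $p$, and has exactly one solution near $p$. At this solution, the Hessian of $TF_T$ is that of $F_0$ plus the diagonal matrix with entries $T/(m_i(1-m_i))$. These entries tend to $+\infty$ if $p_i\in\{0,1\}$, and to $0$ otherwise. So for small $T$ the solution is nondegenerate and has the index of $p$.

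\medskip\noindent\underline{Second part: realizing the monomials.}
Give each $i\in V$ the factor $f_i(\sigma)=e^{-\sigma/T}$. For each term $c\,m_{i_1}\cdots m_{i_k}$ of $\Gamma$, where indices may repeat, add $n$ copies of the following gadget.

Put $\delta=1/n$ and $\eta=c/(nT)$. A new vertex has weights $1$ and $\eta$ on its states $0$ and $1$. It is joined to each $i_j$ by a separate path of length two, whose transfer matrix is
\[
t(0,\sigma)=1,\qquad t(1,\sigma)=\delta+(1-\delta)\sigma .
\]
This matrix has positive entries and positive determinant. It is a product $(tJ^{-1})J$ of two such matrices, with $J$ positive and close to the identity, and these are the two edge factors. The resulting graph is simple, and it is connected by Proposition~\ref{orthant}(1) for $x=\hat0$. So we have a ferromagnet.

With its $k$ ends regarded as distinct, a gadget is a tree. On a tree the Bethe free energy is the Legendre transform of the log-partition function (Section 4.1 of \cite{WJ}). So we can minimize over all the beliefs of the gadget other than the marginals of its ends. What remains is $\Psi_\psi(m_{i_1},\dots,m_{i_k})$, where
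\[
\psi(\sigma)=1+\eta\prod_j\big(\delta+(1-\delta)\sigma_j\big).
\]
The critical points of $BT$, with their indices, are thus those of
\[
F_{T,n}(m)=\sum_{i\in V}\big(m_i/T-S(m_i)\big)+\sum_{\text{terms of }\Gamma}n\,\Psi_\psi(m_{i_1},\dots,m_{i_k}).
\]
The function $\Psi_\psi$ is analytic in $(\eta,\delta,m)$. It vanishes at $\eta=0$, where its derivative in $\eta$ is $-\prod_j(\delta+(1-\delta)m_j)$. Hence $F_{T,n}\to F_T$ in $C^2$ on compact sets as $n\to\infty$. By \eqref{cavity}, $|\theta_j-\logit m_j|\le\eta$, and the same formula then shows that $\nabla F_{T,n}-\nabla F_T\to0$ uniformly on the whole open cube. In particular no critical point escapes to the boundary.

For $T$ small and then $n$ large, the ferromagnet is therefore nondegenerate. It has one critical point $\tilde p$ near each stationary point $p$ of $F_0$, with the same index, and no other.

\medskip\noindent\underline{Third part: the order.}
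The block of the Hessian of $F$ indexed by the new vertices is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Consequently the eliminated marginals are nondecreasing functions of $m\in(0,1)^V$, and the order of critical points can be read on $V$. For the same reason $\partial_i\partial_jF_{T,n}\le0$ for $i\neq j$, so the flow of $-\nabla F_{T,n}$ preserves the order.

Let $\tilde x$ be the minimum near $1_x$, and let $B_x=\{m\in(0,1)^V:\|m-1_x\|_\infty\le\rho\}$. Fix $\rho$ beforehand, so small that no derivative $\partial_iF_0$ vanishes on the closure of any $B_x$. For $T$ small and $n$ large, $B_x$ is forward invariant and $\tilde x$ is its only critical point. If $1_x\le p$, then $\min(\tilde x,\tilde p)\in B_x$. Its orbit stays below $\tilde p$ and converges to $\tilde x$, so $\tilde x\le\tilde p$. If $1_x\not\le p$, then $\tilde x\not\le\tilde p$, because these points are close to $1_x$ and $p$. Symmetrically, $\tilde p\le\tilde y$ if and only if $p\le1_y$.

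So $x\mapsto\tilde x$ is an isomorphism of posets. A point $p$ as in Proposition~\ref{cube}(2) has $\tilde p^-=\tilde x$ and $\tilde p^+=\tilde y$.
\end{proof}

\section{The main result: critical points and intervals of minima}

\begin{thm}\label{main}
Let $\Lambda$ be a nonempty finite poset, and let $N_k(x,y)$ be nonnegative integers, given for $x<y$ in $\Lambda$ and $k\ge1$. The following are equivalent.
\begin{enumerate}
\item There is a nondegenerate ferromagnet whose Bethe free energy has $\Lambda$ as its poset of minima, and has exactly $N_k(x,y)$ critical points $p$ of index $k$ with $p^-=x$ and $p^+=y$.
\item $\Lambda$ is a lattice, and for all $x<y$ the sequence $(N_k(x,y))_{k\geq1}$ fills the interval $(x,y)$.
\end{enumerate}
\end{thm}

\begin{proof}
Propositions~\ref{lattice} and~\ref{necessity} show that (1) implies (2). Proposition~\ref{sufficiency} gives the converse when $|\Lambda|\ge2$. When $|\Lambda|=1$, take the graph with one vertex.
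\end{proof}

The condition on one pair $x<y$ does not involve the numbers chosen for the other pairs. The lower bounds can therefore be attained for all pairs at once.

\begin{cor}
Let $\tilde b_j$ denote the reduced Betti numbers over a field, with $\tilde b_{-1}(\emptyset)=1$. Every nondegenerate ferromagnet satisfies
\begin{equation}\label{betti}
N_k(x,y)\ \ge\ \tilde b_{k-2}\big(|(x,y)|\big).
\end{equation}
Every finite lattice is the poset of minima of such a ferromagnet. If each of its open intervals is empty, contractible or homotopy equivalent to a wedge of spheres, the ferromagnet can be chosen with equality in \eqref{betti} for all $k,x,y$.
\end{cor}

\begin{proof}
If $K$ is contractible, then $H_{k-1}(K,L)\cong\tilde H_{k-2}(L)$, and the left-hand side is computed from the cells outside $L$. Every interval can be filled, and a wedge of spheres is filled with one cell per sphere.
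\end{proof}

For example, take the lattice with $r\geq2$ incomparable elements between its bottom and its top. Its $r+2$ minima force $2r$ saddles of index one and $r-1$ saddles of index two, and some ferromagnet has no other critical point. The bound \eqref{betti} has the same form as the formula of \cite{GPW} for the Betti numbers of a monomial ideal. Taking Euler characteristics in Theorem~\ref{main} shows that $\sum_k(-1)^kN_k(x,y)$ is the M\"obius function of the pair \cite{Rota}. Summing over all pairs and adding the minima recovers the index theorem of \cite{WF} for ferromagnets.

\begin{cor}
Let $\Lambda$ be a finite lattice and let $x<y$.
\begin{enumerate}
\item Some nondegenerate ferromagnet with minima $\Lambda$ has $N_k(x,y)=0$ for all $k$ if and only if $|(x,y)|$ is contractible.
\item If $|(x,y)|$ is nonempty, connected and not simply connected, every such ferromagnet has $N_3(x,y)\ge1$.
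\end{enumerate}
\end{cor}

\begin{proof}
The zero sequence fills a poset exactly when its complex is contractible. If no $2$-cell is attached, $\pi_1(L)$ is a free factor of $\pi_1(K)$.
\end{proof}

For example, remove an open $3$-simplex from a triangulated Poincar\'e homology sphere, and add a bottom and a top to its poset of faces. This gives a lattice whose largest open interval has no reduced homology, with any coefficients. Every nondegenerate ferromagnet with these minima nevertheless has a critical point of index three attached to that interval.

\begin{rem}
The homotopy type of the factor graph limits that of the intervals. The Hessian of $F$ is positive definite on any set of vertices whose induced components have at most one cycle each (Section 2.1 of \cite{W2}). If the graph has first Betti number $\beta\ge1$, such a set is obtained by deleting at most $\beta-1$ vertices. So every index is at most $\beta-1$, and by \eqref{betti} no interval of minima has reduced homology in degree greater than $\beta-3$. Theorem~\ref{main} leaves the graph free, and does not decide which data occur on a prescribed graph.
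\end{rem}

\appendix

\section{Cells and Handles}

A cobordism here is a compact smooth manifold with corners $W$, whose boundary consists of $\partial_-W$, $\partial_+W$ and a side, with a given product structure on the side. We use the relative $h$-cobordism theorem (\cite{Smale62}; see also \cite{Milnor}): if $\dim W\ge6$, if $W$ and $\partial_\pm W$ are simply connected, and if $H_*(W,\partial_-W)=0$, then the product structure extends to $W$. The next lemma is a standard application.

\begin{lem}\label{handles}
Let $W$ be a contractible cobordism of dimension $d\ge2k_0+6$, with $\partial_+W$ simply connected. Let $g:W\to[c_-,c_+]$ be smooth, with $g^{-1}(c_\pm)=\partial_\pm W$. Assume that $g$ has no critical point on $\partial W$ and is the product coordinate on the side. Let $(K,L)$ be a finite CW pair with $K$ contractible and $L\simeq\partial_-W$, whose cells outside $L$ have dimension at most $k_0$.

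Then there is a Morse function $W\to[c_-,c_+]$, equal to $g$ near $\partial W$, whose critical points of index $j$ are in bijection with the $j$-cells outside $L$.
\end{lem}

\begin{proof}
We start from a collar of $\partial_-W$ and add one handle per cell, in order of dimension, in the interior of $W$. Let $W'$ be the part already built, with a homotopy equivalence from the corresponding subcomplex of $K$. Let $W''$ be the closure of its complement.

The dual handles have index at least $d-k_0$. So the inclusions $\partial_+W'\subseteq W'$ and $W''\subseteq W$ induce bijections on $\pi_i$ for $i\le d-k_0-2$. The attaching map of the next $j$-cell is therefore homotopic to a map into $\partial_+W'$, which extends to a $j$-disc in $W''$. As $2j<d$, we may take this disc embedded, transverse to $\partial_+W'$, and meeting $\partial W''$ only along its own boundary. A tubular neighborhood of the disc is a $j$-handle, and the homotopy equivalence extends over it.

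When all the cells are used, $W'$ is contractible. Then $\partial_+W'$ and $W''$ are simply connected, and $H_*(W'',\partial_+W')=H_*(W,W')=0$. So $W''$ is a product, compatibly with the side. The Morse function associated with this handle decomposition (Section 3 of \cite{Milnor}) can be taken equal to $g$ on collars of the boundary.
\end{proof}

\section{Proof of Proposition~\ref{simplex}}\label{app:simplex}

We drop the subscript $y$, and write $\Delta^\circ$ for the interior of $\Delta$. Its dimension is $d\ge R-1$. Send each face of $X$ to the least $z$ such that $\Delta_z$ contains it. By Proposition~\ref{mccord}, this map of posets shows that $X\simeq|(x,y)|$.

\medskip\noindent\underline{First part: a function without stationary points on $\partial\Delta\setminus X$.}
Let $\xi$ be the vector field with coordinates $\xi_i=w_i(\partial_iq-\sum_jw_j\partial_jq)$. It is tangent to every face. The derivative $\xi q$ is a variance, and is positive unless $w$ is critical for the restriction of $q$ to the open face containing $w$.

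By \eqref{radial} with $r=1$ and compactness, there is $a>0$ with $3a<\max q$ such that $\xi q>0$ on $\{0<q\le3a\}$. As $q$ is a polynomial, we may also assume that $\{q<3a\}\simeq X$ \cite{Durfee}. If $X$ is empty, then $q=1$ and these sets are empty.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,a/4]$ and to $1$ on $[a/2,\infty)$. Let $b_\tau$ be a smooth convex function on $[0,1]$, equal to $-\ln$ on $[\tau,1]$, with $b_\tau'\ge-2/\tau$. Put
\[
h_0=q+\eta\,\chi(q)\sum_ib_\tau(w_i)\ \text{ on }\Delta,\qquad g=q-\eta\sum_i\ln w_i\ \text{ on }\Delta^\circ .
\]
We have $b_\tau\geq0$ and $|w_ib_\tau'(w_i)|\le2$. So for small $\eta$, independently of $\tau$, $\xi h_0>0$ on $\{0<q\le3a\}$ and $\xi g>0$ on $\{a\le q\le3a\}$.

A stationary point of $h_0$ outside $X$ thus has $q>3a$. It satisfies $\partial_ih_0\ge\partial_jh_0$, where $w_j$ is its largest coordinate. This gives $\eta b_\tau'(w_i)\ge-C$ for all $i$, with $C$ independent of $\tau$. For small $\tau$ it follows that every $w_i>\tau$, so the point is a critical point of $g$. By the same inequality, the critical points of $g$ form a compact set.

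\medskip\noindent\underline{Second part: the cobordism.}
Let $Y=\{q\ge a\}\cap\Delta^\circ$. It is a manifold with boundary $\partial Y=\{q=a\}\cap\Delta^\circ$, and $g$ is proper on it. It is convex, since $\ln q$ is concave.

The polynomial $\prod_iw_i$ has finitely many critical values on the semialgebraic manifold $\partial Y$. Decreasing $\eta$, we may therefore assume that $g|_{\partial Y}$ has no critical value in $[2a,\infty)$. Choose $c>2a$ above all the critical values of $g$, and put
\[
W=\{w\in Y:2a\le g(w)\le c\}.
\]
This is a cobordism with side $W\cap\partial Y$. Take $\tau$ smaller than all the coordinates of points of $W$. Then $h_0=g$ near $W$, and all the stationary points of $h_0$ outside $X$ are interior to $W$.

The set $Y\cap\{g\le2a\}$ is a union of segments of orbits of $\xi$, which join $\partial Y\cap\{g\le2a\}$ to $\partial_-W$. Hence $W\simeq Y\cap\{g\le c\}\simeq Y$ is contractible, and
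\[
\partial_-W\cong\partial Y\cap\{g\le2a\}\simeq\partial Y\simeq\{q<3a\}\cap\Delta^\circ\simeq\{q<3a\}\simeq X .
\]
The first equivalence holds because $g|_{\partial Y}$ has no critical value in $[2a,\infty)$. The second follows the flow of $\xi$. The third adds back the boundary of a topological manifold.

The function $q$ depends on at most $|\Lambda|$ linear forms. So the Hessian of $g$ is positive definite on a subspace of codimension at most $|\Lambda|$, and a small Morse perturbation of $g$ has all its indices at most $|\Lambda|$. Thus $W$ is obtained from $\partial_+W$ by attaching cells of dimension at least $d-|\Lambda|\ge3$, and $\partial_+W$ is simply connected.

\medskip\noindent\underline{Third part: conclusion.}
Apply Lemma~\ref{handles} to a pair $(K,L)$ given by the filling of $(x,y)$. Replace $h_0$ on $W$ by the resulting Morse function, and call the new function $h_1$. Outside $X$, its stationary points are the required ones. It equals $q$ near $X$ and is positive outside $X$, so $h_1=qr_1$ with $r_1$ smooth and positive on $\Delta$.

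Let $r$ be a polynomial close to $r_1$ in $C^2$. By \eqref{radial} and compactness, there is a fixed neighborhood of $X$ in which $qr$ has no stationary point outside $X$. Away from this neighborhood, the nondegenerate critical points of $h_1$ persist with their indices, and no other stationary point appears. \qed

\end{document}
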